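# Parallel multidimensional search with logarithmic dependence on the dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown point of $\mathbb R^d$ is to be located with respect to $n$ given hyperplanes, using an oracle that answers $q$ hyperplane queries per round. We show that $O(\log d\cdot\log n/\log q)$ rounds suffice whenever $q$ lies between a fixed polynomial in $d$ and $n$. Known methods give $O(d\log n/\log q)$ rounds, and $\Omega(\log n/\log q)$ rounds are necessary. We also show that, for every $h\ge1$ and $r\ge 2$, all but $n/r$ of the hyperplanes can be located in $2h+2$ rounds of $(dr)^{O(d^{2/h})}$ queries. With a constant number of rounds, earlier methods have an exponent linear in $d$. The search is deterministic, allows arbitrary real coefficients, and queries only linear combinations of two input hyperplanes. Only oracle queries are counted: we do not bound the computation needed to choose them.

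## 1 Introduction

In the *multidimensional search* problem we are given $n$ hyperplanes in $\mathbb R^d$, and there is an unknown point $x$. For any hyperplane that we name, an oracle reports its *sign*, that is, whether $x$ lies on its positive side, on its negative side, or on it. A given hyperplane is *located* once the answers determine its sign, and the aim is to locate them all. Oracle calls are expensive. In Megiddo's linear programming algorithm [14], where the problem arose, each call solves linear programs in one dimension less. A parallel search therefore asks its queries in batches, or *rounds*. We study how the number of rounds depends on $d$, and we do not charge for computation between rounds. Throughout, $d\ge2$ and implied constants are absolute unless stated otherwise.

Megiddo's search uses a number of queries that is logarithmic in $n$ and doubly exponential in $d$. Dyer [6] and Clarkson [4] reduced this to $2^{O(d)}\log n$. The work of Meyer auf der Heide [16] and Meiser [15] gave $\mathrm{poly}(d)\log n$, and Ezra and Sharir [9] lowered the polynomial to about $d^2$. Hopkins, Kane, Lovett and Mahajan [11] obtained a randomized search with $d^{1+o(1)}\log n$ expected queries. For hyperplanes with small integer coefficients, Kane, Lovett and Moran [13] showed that sorting the values of a sample at $x$ already determines most signs. This fails for general real coefficients (see [12]).

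Dyer and Sen [7] showed how a parallel search can turn a larger batch into faster pruning. Their basic step takes $12^{d-1}$ rounds, and they asked for a better dependence on $d$ in the resulting linear programming algorithm. For the search itself, two standard methods bring the dependence down to linear.

The first is to query all the walls of a cutting [3]. In fixed dimension this leaves at most $n/r$ hyperplanes after one round of $O(r^d)$ queries (see [10]), and so after $h$ rounds of $O(r^{d/h})$ queries, with constants depending on $d$. The second is to find the simplex or prism containing $x$ in the arrangement of a sample, as in [8, 9, 15]. This needs only $\mathrm{poly}(d,r)$ queries, but it descends through the dimensions one at a time and takes $O(d)$ rounds. With $q$ queries per round, for large enough $q$, both methods lead to $O(d\log n/\log q)$ rounds. The methods of [11, 12] do not avoid the factor $d$, since one stage may locate only about a $1/d$ fraction of the hyperplanes.

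Here we replace the factor $d$ by $\log d$. We show that $O(\log d)$ rounds of $(dr)^{O(1)}$ queries leave at most $n/r$ hyperplanes. Consequently, if $(2d)^C\le q\le n$ for a suitable constant $C$, the whole search takes $O(\log d\cdot\log n/\log q)$ rounds. This is within a factor $O(\log d)$ of the number needed on a line. For example, when $n$ is large compared with $d$, batches of $n^{\varepsilon}$ queries finish the search in $O(\varepsilon^{-1}\log d)$ rounds. The same argument works with a constant number of rounds. With $2h+2$ rounds, the exponent of $r$ is $O(d^{2/h})$ instead of order $d/h$.

Our search does not recurse on the dimension. The difficulty with real coefficients is that the distances from $x$ to the hyperplanes may have arbitrarily many different orders of magnitude. We measure how many of these magnitudes can still vary independently by a *rank*, which is at most $d+1$. We prove that one well-chosen round divides this rank by $k$ for most of the hyperplanes. If no round did so, we could take $k$ possible outcomes, each retaining a large rank, and stack them into a matrix whose rank exceeds the one we started with. When the rank reaches one, a single further round suffices.

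Several ingredients come from earlier work. The rank is a quantitative form of the tropical rank of Develin, Santos and Sturmfels [5]. The queries are the generalized comparisons of [12], and the last round infers signs from approximate ratios, as in [11, 12]. The passage from a fractional transversal to a set of queries follows Alon and Kleitman [2] and Alon [1]. The new ingredient is the rank reduction of Lemma 3.

Section 2 defines the rank, section 3 describes the search, and section 4 analyzes it. Section 5 gives applications to searching with a processor advantage and to learning halfspaces. Section 6 lists what remains open.

## 2 A rank for multidimensional search

We use homogeneous coordinates. Put $D=d+1$ and regard the unknown point as a vector $x\in\mathbb R^D$. A hyperplane is a vector $a\in\mathbb R^D$, and its sign is that of $a\cdot x$. We never use the fact that the last coordinate of $x$ is $1$, except that a query whose first $d$ coordinates vanish needs no oracle call. No general position assumption is made.

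Fix an integer $m\ge(D+1)^2$ and vectors $a_i$, $i\in P$, where $|P|\le m$. We call the elements of $P$ *rows*. Let
$$K=\{z\in\mathbb R^D: a_i\cdot z>0\ \text{ for all } i\in P\},$$
and for $z\in K$ write
$$y_i(z)=\ln(a_i\cdot z),\qquad \delta_{ij}(z)=y_i(z)-y_j(z).$$
If $x\in K$, the query $a_i-e^{p}a_j$ tells us whether $\delta_{ij}(x)$ is less than, equal to or greater than $p$. We call such a query a *comparison*. For $S\subseteq P$ and $X\subseteq K$, the rank is defined as follows.

*A dominant system of size $\nu$ in $(S,X)$ consists of distinct rows $i_1,\dots,i_\nu\in S$ and points $z_1,\dots,z_\nu\in X$ such that, for every permutation $\pi$ other than the identity,*
$$\sum_{j=1}^{\nu} y_{i_j}(z_j)\ \ge\ m+\sum_{j=1}^{\nu} y_{i_{\pi(j)}}(z_j).$$
*The largest size of a dominant system is denoted by $\operatorname{rank}(S,X)$.*

The rank does not increase when $S$ or $X$ shrinks. It is at least $1$ when both are nonempty.

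**Lemma 1** *(a) $\operatorname{rank}(S,X)\le D$. (b) $\operatorname{rank}(S,X)\le1$ if and only if $|\delta_{ij}(z)-\delta_{ij}(z')|<m$ for all $i,j\in S$ and $z,z'\in X$.*

**Proof:** A subsystem of a dominant system is dominant, so for (a) it is enough to exclude size $D+1$. The matrix $(a_{i_l}\cdot z_j)$ of such a system would be singular, because the vectors lie in $\mathbb R^D$. In the expansion of its determinant, however, the diagonal term is at least $e^m>(D+1)!$ times the absolute value of any other term. So the determinant is not zero, a contradiction. Part (b) restates the definition for $\nu=2$. $\square$

The next lemma gives a condition under which ranks add. In sums around a cycle of length $\ell$, the index $\ell+1$ means $1$.

**Lemma 2** *Let $S_1,\dots,S_k$ be disjoint subsets of $S$, and let $F_1,\dots,F_k\subseteq X$. Suppose that*
$$\sum_{s=1}^{\ell}\delta_{i_si_{s+1}}(z_s)\ \ge\ m \tag{1}$$
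*whenever $\ell\ge2$, the indices $t_1,\dots,t_\ell$ are distinct, $i_s\in S_{t_s}$ and $z_s\in F_{t_s}$. Then*
$$\operatorname{rank}(S,X)\ \ge\ \sum_{t=1}^k\operatorname{rank}(S_t,F_t).$$

**Proof:** Concatenate largest dominant systems of the pairs $(S_t,F_t)$, and call these systems the blocks. A permutation assigns a row $i$ to each point $z$ of the concatenation, and its weight is the sum of the corresponding values $y_i(z)$. A permutation that preserves the blocks is either the identity or lighter than the identity by at least $m$.

For any other permutation, draw an arc from block $t$ to block $t'\ne t$ for each point of block $t$ that is assigned a row of block $t'$. Every block has equal in-degree and out-degree, so there is a simple directed cycle $t_1,\dots,t_\ell$. Along it, a point $z_s$ of block $t_s$ is assigned a row $i_{s+1}$ of block $t_{s+1}$. Assign the row $i_s$ to $z_s$ instead. This removes $\ell$ arcs and, by (1), increases the weight by at least $m$.

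Repeating this step, we reach a permutation that preserves the blocks. Hence the original permutation was lighter than the identity by at least $m$, and the concatenation is dominant. $\square$

## 3 Multidimensional search using rank reduction

A set of queries divides $X$ into *cells*, two points being in the same cell if they give the same answers. The search rests on the following lemma, which is proved in section 4.

**Lemma 3** *Let $2\le k\le m$ and $\rho\ge1$ be integers, let $0<\eta<1$, and put $\theta=\eta^k/(32k^3)$. Let $S\subseteq P$ and $X\subseteq K$ be nonempty, with $\operatorname{rank}(S,X)\le k\rho$. Then there is a set of at most*
$$Q=20\,m^5\,(4km/\eta)^k$$
*comparisons with the following property. For every cell $X'$ of $X$, the set $S$ can be partitioned into at most $1/\theta$ sets $S'$ with $\operatorname{rank}(S',X')\le\rho$ and one residual set of fewer than $\eta|S|$ rows.*

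The number $Q$ depends on $m$, so we apply the lemma to a sample of the hyperplanes. We use the following form of the theorem of Vapnik and Chervonenkis [17].

**Lemma 4** *There is a constant $c_0$ with the following property. Let $\mathcal R$ be a semialgebraic family of subsets of $\mathbb R^D$ with VC-dimension at most $V$, let $r\ge2$, and let $m\ge c_0Vr^2\log(Vr)$. Draw $m$ vectors independently from any distribution. With probability at least $1-1/r$, the frequency of every set of $\mathcal R$ in the sample is within $1/(2r)$ of its probability.*

Let $A$ be the set of $n$ given vectors. Let $r\ge2$, and let $k$ be an integer with $2\le k\le D$. Define
$$h=\lceil\log_kD\rceil,\qquad \eta=\tfrac14(2r)^{-1/h},\qquad \theta=\frac{\eta^k}{32k^3},\qquad M=\lceil 4^h\theta^{-h}\rceil .$$

A *simple cone* is an intersection of $2D$ sets of the form $\{a: w\cdot a\ge0\}$, where $w\in\mathbb R^D$. Every linear subspace is a simple cone. Let $\mathcal R$ be the family of unions of $2M+1$ simple cones.

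The sets $\{a:w\cdot a\ge 0\}$ have VC-dimension $D$, so they cut out at most $(s+1)^D$ subsets of any $s$ vectors. Hence $\mathcal R$ cuts out at most $(s+1)^{2D^2(2M+1)}$ subsets, and its VC-dimension is $O(D^2M\log(DM))$. By Lemma 4 there is a sequence $a_1,\dots,a_m$ of vectors of $A$, possibly with repetitions, such that
$$(D+1)^2\le m\le (DMr)^{O(1)}$$
and every set of $\mathcal R$ has the same frequency in the sequence as in $A$, up to $1/(2r)$. We fix such a sequence and call it the *sample*.

In the following description, $X$ always denotes the set of points consistent with all answers so far.

### Rank_Search($A,k,r$)

1. Query $a_1,\dots,a_m$. Let $P$ be the set of indices with a nonzero answer, and replace $a_i$ by $-a_i$ if its answer is negative. Now $X\subseteq K$.

2. Make $P$ a single *group* of *level* $h$. Empty groups are discarded, here and below.

3. Repeat the following round $2h$ times. For every group $S$ of level $v\ge1$, take the comparisons of Lemma 3 for $S$, $X$ and $\rho=k^{v-1}$. Ask the comparisons of all these groups together. Then replace each such $S$ by the partition that Lemma 3 gives for the cell containing $x$. The residual set keeps level $v$, and the other sets get level $v-1$.

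4. Choose any $z\in X$. In every group $S$ of level $0$, fix a row $j$. In one round, for all these groups and all $i\in S$, compare $\delta_{ij}(x)$ with the numbers $\delta_{ij}(z)+f/(8D)$, where $f$ runs over the integers with $|f|\le8Dm$.

Every group $S$ of level $v$ satisfies $\operatorname{rank}(S,X)\le k^v$. This holds in step 2 by Lemma 1(a). It is preserved in step 3 by Lemma 3 and the monotonicity of the rank. Thus every use of Lemma 3 is legitimate. The procedure takes $2h+2$ rounds.

## 4 Analysis

We first prove Lemma 3. We then show that step 4 locates whole cones of vectors, and finally we count the queries and the surviving hyperplanes.

Let $S,X,k,\rho,\eta,\theta$ be as in Lemma 3, and put $u=\theta|S|$. Call a finite nonempty set $F\subseteq X$ *bad* if there is a set $B(F)\subseteq S$ with $|B(F)|\ge\eta|S|$ such that
$$\operatorname{rank}(B',F)>\rho\qquad\text{for every } B'\subseteq B(F)\text{ with }|B'|\ge u. \tag{2}$$
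We fix one choice of $B(F)$ for each bad $F$. A single row has rank $1$, so bad sets can exist only if $u>1$. Our aim is to choose comparisons so that no bad set lies within one cell.

For distinct $i,j\in S$, let $I_{ij}(F)$ be the smallest closed interval containing $\delta_{ij}(F)$. It is *long* if its length exceeds $1$, and *short* otherwise. A triple $(i,j,p)$, with $p\in\mathbb R$, *hits* $F$ if $I_{ij}(F)$ is long and its distance from $p$ is at most $2m$. Put
$$\lambda=\frac{\eta^k}{4(4km)^k}.$$

**Lemma 5** *For every finitely supported probability distribution on bad sets, some triple hits a random bad set with probability at least $\lambda$.*

**Proof:** Suppose not. Draw $F_1,\dots,F_k$ independently from the distribution. We will use Lemma 2 to show that $\operatorname{rank}(S,X)>k\rho$.

A *cycle* consists of distinct indices $t_1,\dots,t_\ell\in\{1,\dots,k\}$ and distinct rows $i_1,\dots,i_\ell\in S$, where $\ell\ge2$. Its intervals are $I_s=I_{i_si_{s+1}}(F_{t_s})$. Call the cycle *ambiguous* if at least one $I_s$ is long and the interval $I_1+\dots+I_\ell$ meets $[-m,m]$.

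We first show that ambiguous cycles are unlikely. In an ambiguous cycle, replace each short interval by its left endpoint. The resulting sum $J$ still meets $[-2m,2m]$, because the short intervals have total length at most $k\le m$. We can sweep out $J$ by moving through the long intervals one at a time, each from its left endpoint to its right endpoint. So there are a long interval $I_s$ and endpoints $e_{s'}$ of the other intervals such that $I_s+\sum_{s'\ne s}e_{s'}$ meets $[-2m,2m]$. In other words,
$$\Bigl(i_s,\ i_{s+1},\ -\sum_{s'\ne s}e_{s'}\Bigr)\quad\text{hits}\quad F_{t_s}.$$

Fix the cycle, the position $s$, and the choice of left or right for each endpoint. The displayed triple then depends only on the sets $F_t$ with $t\ne t_s$. By independence, it hits $F_{t_s}$ with probability less than $\lambda$. There are at most $2(km)^k$ cycles, so the probability that some cycle is ambiguous is at most
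$$2(km)^k\cdot k\,2^{k-1}\lambda\ \le\ (4km)^k\lambda\ =\ \eta^k/4 .$$

Next let $W=B(F_1)\cap\dots\cap B(F_k)$. By convexity,
$$\mathbf E\,|W|=\sum_{i\in S}\Pr[i\in B(F_1)]^k\ \ge\ \eta^k|S| .$$
Since $|W|\le|S|$, we have $|W|\ge\eta^k|S|/2$ with probability at least $\eta^k/2$. We may therefore fix $F_1,\dots,F_k$ so that no cycle is ambiguous and
$$|W|\ \ge\ \eta^k|S|/2\ =\ 16k^3u. \tag{3}$$

Choose a point $z_t\in F_t$ for each $t$. Among the partitions of $W$ into parts $W_1,\dots,W_k$, each of size at least $\lfloor|W|/k\rfloor$, take one that maximizes
$$\sum_{t=1}^k\ \sum_{i\in W_t}y_i(z_t).$$
Consider a cycle with $i_s\in W_{t_s}$ for all $s$. Moving each $i_{s+1}$ into $W_{t_s}$ preserves the sizes of the parts, so it cannot increase this sum. Hence $\sum_s\delta_{i_si_{s+1}}(z_{t_s})\ge0$, and the interval $I_1+\dots+I_\ell$ contains a nonnegative number. Since the cycle is not ambiguous,
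$$\text{if some } I_s \text{ is long, then } I_1+\dots+I_\ell\subseteq(m,\infty). \tag{4}$$

We now shrink the parts so that every such cycle has a long interval. For each $t$, join two rows $i,j\in W$ if $I_{ij}(F_t)$ is short, and call the connected components the *$t$-classes*. For $i,j$ in the same $t$-class, $\delta_{ij}$ varies by at most $m-1$ on $F_t$. By Lemma 1(b) the class has rank $1$ over $F_t$. It is contained in $B(F_t)$, so by (2) it has fewer than $u$ rows.

For $t=1,\dots,k$ in turn, we select a set $S_t$ and mark fewer than $4ku$ rows. Let $W_t'$ be the set of rows of $W_t$ that are still unmarked when its turn comes. By (3) and $u>1$,
$$|W_t'|\ \ge\ \frac{|W|}k-1-4k^2u\ \ge\ \frac{|W|}{2k}\ \ge\ u.$$
Order the $t$-classes by decreasing proportion of rows in $W_t'$. Let $U_t$ be the union of the shortest initial segment that contains at least $u$ rows of $W_t'$. Put $S_t=U_t\cap W_t'$ and mark all of $U_t$. Each class has fewer than $u$ rows, so $u\le|S_t|<2u$. By the ordering,
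$$\frac{|S_t|}{|U_t|}\ \ge\ \frac{|W_t'|}{|W|}\ \ge\ \frac1{2k}.$$
Thus $|U_t|<4ku$, as required.

Suppose that $t<t'$, $i\in S_t$ and $j\in S_{t'}$. Then $i\in U_t$ and $j\notin U_t$, so $i$ and $j$ lie in different $t$-classes, and $I_{ij}(F_t)$ is long. In any cycle with $i_s\in S_{t_s}$ for all $s$, the interval $I_s$ for which $t_s$ is smallest is therefore long. By (4), condition (1) holds. Lemma 2 and (2) now give
$$\operatorname{rank}(S,X)\ \ge\ \sum_{t=1}^k\operatorname{rank}(S_t,F_t)\ >\ k\rho,$$
which is a contradiction. $\square$

**Lemma 6** *There is a set of at most $m^4/\lambda$ triples such that every bad set is hit by one of them.*

**Proof:** First consider a finite family of bad sets. Triples have only finitely many possible patterns of hits on this family. By Lemma 5 and the minimax theorem, there is a finitely supported distribution on triples that hits each member of the family with probability at least $\lambda$.

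Regard this distribution as mass placed on at most $m^2$ real lines, one for each ordered pair $(i,j)$. Every member $F$ has a pair $(i,j)$ for which $I_{ij}(F)$ is long and the closed interval $I_{ij}(F)+[-2m,2m]$ has mass at least $\lambda/m^2$ on that line. On each line, select the points at which the cumulative mass first reaches or exceeds $\lambda/m^2$, $2\lambda/m^2$, and so on. This selects at most $N=\lfloor m^2/\lambda\rfloor$ points per line. Every closed interval of mass at least $\lambda/m^2$ contains one of them, so all members of the family are hit.

For the family of all bad sets, consider the compact space of all choices of $N$ values in $[-\infty,\infty]$ for each ordered pair. Infinite values hit nothing. The choices that hit a given bad set form a closed subset of this space, since the intervals involved are compact. We have shown that any finitely many of these subsets have a common point. Hence they all do. Discarding the infinite values of a common point proves the lemma. $\square$

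**Proof of Lemma 3:** For every triple $(i,j,p)$ of Lemma 6, compare $\delta_{ij}(x)$ with $p+f$ for all integers $|f|\le2m+1$. The number of comparisons is at most $(4m+3)m^4/\lambda\le Q$.

If $(i,j,p)$ hits $F$, then $I_{ij}(F)$ contains one of these numbers $p+f$. The two points of $F$ that give the endpoints of $I_{ij}(F)$ answer that comparison differently. So no cell contains a bad set.

Let $X'$ be a cell. Since $S$ has finitely many subsets and dominant systems are finite, there is a finite nonempty $F\subseteq X'$ with $\operatorname{rank}(B',F)=\operatorname{rank}(B',X')$ for all $B'\subseteq S$. This $F$ is not bad. Hence every set of at least $\eta|S|$ rows of $S$ has a subset of at least $\theta|S|$ rows whose rank over $X'$ is at most $\rho$. Remove such subsets from $S$, one after another, until fewer than $\eta|S|$ rows remain. At most $1/\theta$ subsets are removed. $\square$

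We return to Rank_Search. The next lemma allows conclusions about the sample to be transferred to all of $A$.

**Lemma 7** *After step 4, the vectors of each group of level $0$ lie in a simple cone all of whose vectors are located.*

**Proof:** Let $S$ be the group, and let $j$ and $z$ be as in step 4. By Lemma 1(b), $|\delta_{ij}(x)-\delta_{ij}(z)|<m$ for all $i\in S$. The answers therefore confine each $\delta_{ij}(x)$ to a known interval $[p_i,\,p_i+1/(8D)]$. Put $b_i=e^{-p_i}a_i$. Every point $z'$ consistent with the answers, scaled so that $a_j\cdot z'=1$, satisfies
$$1\ \le\ b_i\cdot z'\ \le\ 1+\frac1{4D}\qquad(i\in S).$$

Among the $b_i$, choose a basis $v_1,\dots,v_s$ of their span that has the largest $s$-dimensional volume. For any vector $a=\sum_l\alpha_lv_l$ we obtain
$$\Bigl|\,a\cdot z'-\sum_l\alpha_l\Bigr|\ \le\ \tfrac14\max_l|\alpha_l|. \tag{5}$$
Let $\Gamma$ be the set of these vectors for which $\sum_l\alpha_l\ge\frac12\max_l|\alpha_l|$. It is defined by $2s$ linear inequalities within the span, and the span is defined by $2(D-s)$ more. So $\Gamma$ is a simple cone. By (5), every nonzero vector of $\Gamma$ is positive at every consistent point, and hence is located.

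By Cramer's rule and the choice of basis, the coefficients of each $b_i$ satisfy $|\alpha_l|\le1$. Since $b_i\cdot z'\ge1$, (5) gives $\sum_l\alpha_l\ge3/4$. Thus $b_i\in\Gamma$, and so $a_i\in\Gamma$. $\square$

**Lemma 8** *There are never more than $M$ groups. After step 3, the groups of positive level contain at most $m/(2r)$ rows in total.*

**Proof:** Record the history of a group as a word with one letter for each partition it has come through. The letter is *stay* if it came from the residual set, and *down* otherwise. At any time, the existing groups have at most $2^{2h}$ different words. A word has at most $h$ letters *down*, so it belongs to at most $\theta^{-h}$ groups. This proves the first statement.

The groups that share a word with $s$ letters *stay* contain at most $\eta^sm$ rows in total. After $2h$ rounds, a group of positive level has more than $h$ such letters. These groups therefore contain at most $4^h\eta^hm=m/(2r)$ rows. $\square$

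Let $L$ be the union of the cones of Lemma 7, their negatives, and the span of the sample vectors that had answer zero in step 1. Every vector of $L$ is located, and $L\in\mathcal R$. By Lemma 8, $L$ contains at least a fraction $1-1/(2r)$ of the sample. By the choice of the sample, it contains at least a fraction $1-1/r$ of $A$.

It remains to count the queries. We have $2^h\le k^h\le D^2$, and so
$$4^h\theta^{-h}=128^h\,k^{3h}\,(4^h\cdot2r)^k\ \le\ D^{20}(2rD^4)^k .$$
Thus $M$ and $m$ are both $(Dr)^{O(k)}$. Also $1/\eta\le8r$. Step 1 asks $m$ queries, step 4 asks at most $m(16Dm+1)$, and each round of step 3 asks at most $MQ=(Dr)^{O(k^2)}$. A value $k>D$ may be replaced by $D$ without increasing either the rounds or the query bound. Since $D\le dr$, we have proved the following.

**Theorem 1** *There is a constant $c$ with the following property. For any $n$ hyperplanes in $\mathbb R^d$, any integer $k\ge2$ and any real $r\ge2$, there is a deterministic search that locates all but at most $n/r$ of them in $2\lceil\log_k(d+1)\rceil+2$ rounds of at most $(dr)^{ck^2}$ queries each. Every query is a linear combination of at most two of the given hyperplanes.*

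Taking $k=\lceil(d+1)^{1/h}\rceil$ gives the bound for a prescribed number of rounds.

**Corollary 1.1** *For every integer $h\ge1$ and every $r\ge2$, all but at most $n/r$ of the hyperplanes can be located in $2h+2$ rounds of $(dr)^{O(d^{2/h})}$ queries each.*

To locate all the hyperplanes, take $k=2$ and put $C=8c$. If $q\ge(2d)^C$, then $r=q^{1/C}$ is at least $2d$, so $(dr)^{4c}\le r^{8c}=q$. Hence one *phase* of $O(\log d)$ rounds, with at most $q$ queries in each, divides the number of unlocated hyperplanes by at least $q^{1/C}$. After $\lfloor C\log n/\log q\rfloor+1$ phases, none is left.

For a lower bound, take $n$ parallel hyperplanes and let $x$ lie on a known line crossing them. An adversary keeps $x$ in an open interval of this line that contains $n'$ of the crossing points. One round cuts the interval into at most $q+1$ open pieces. One of them contains $n''$ crossing points, where $n''+1\ge(n'+1)/(q+1)$. The search cannot stop while a crossing point remains.

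**Theorem 2** *There is a constant $C$ such that, for $(2d)^C\le q\le n$, any $n$ hyperplanes in $\mathbb R^d$ can be located deterministically in $O(\log d\cdot\log n/\log q)$ rounds of at most $q$ queries each. In every dimension, some sets of $n$ hyperplanes require at least $\log(n+1)/\log(q+1)$ rounds.*

## 5 Other applications

We give two consequences. In both, as before, only queries and rounds are bounded.

### 5.1 Searching with a processor advantage

In the setting of Dyer and Sen [7], a query occupies a number of processors proportional to the number $n_i$ of hyperplanes that survive at the start of phase $i$. The batch size can therefore grow like $n/n_i$. Their search takes $2^{O(d)}\log\log n$ rounds.

Suppose that phase $i$ may ask $q_i=(2d)^Cn/n_i$ queries per round. Then $n_{i+1}\le n_i/q_i^{1/C}$, so $q_{i+1}\ge q_i^{1+1/C}$. We have $q_0=(2d)^C$, and $q_i\le(2d)^Cn$ as long as any hyperplane survives. There are therefore $O(\log\log n)$ phases.

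**Theorem 3** *Let $n\ge4$. If each round of a phase that starts with $n_i$ unlocated hyperplanes may contain $(2d)^Cn/n_i$ queries, then all $n$ hyperplanes can be located in $O(\log d\cdot\log\log n)$ rounds.*

### 5.2 Learning halfspaces in few rounds

In the dual view, used in [11], the unknown $x$ is the normal of a halfspace through the origin, and the vectors $a$ are data points. A membership query asks for the three-valued sign of $w\cdot x$ at a point $w$ chosen by the learner.

Rank_Search uses $A$ only through the sample, and Lemma 4 applies to every distribution. The learner can therefore draw the sample at random, label the points of the set $L$, and abstain elsewhere.

**Theorem 4** *Let $k\ge2$ be an integer and let $r\ge2$. For halfspaces through the origin of $\mathbb R^d$, under any distribution of data points, there is a learner that draws $(dr)^{O(k)}$ unlabelled points and makes $2\lceil\log_k(d+1)\rceil+2$ rounds of $(dr)^{O(k^2)}$ three-valued membership queries. Its classifier never gives a wrong label. With probability at least $1-1/r$ over the sample, it abstains on a set of measure at most $1/r$.*

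## 6 Concluding Remarks

Multidimensional search need not spend a round on each dimension. It is enough to learn the relative magnitudes of the linear forms within a small number of groups, and this takes $O(\log d)$ rounds. Three questions remain.

First, the two bounds of Theorem 2 differ by a factor $O(\log d)$. We do not know whether any dependence on $d$ is necessary when $q\ge(2d)^C$.

Second, Dyer and Sen [7] observed that a one-round search is a cutting whose cells are those of an arrangement. Har-Peled and Zheng [10] call this a weak cutting. Corollary 1.1 gives an exponent $o(d)$ with eight rounds, but it says nothing about one round. Weak cuttings with $(dr)^{O(1)}$ hyperplanes, if they exist, would remove the factor $\log d$ from Theorem 2.

Third, Lemma 6 chooses its thresholds by minimax and compactness. We do not know how to find them in time polynomial in $d$, and so our results do not by themselves give a faster PRAM algorithm for linear programming.
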